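# Two Models Suffice: Minimax-Optimal Ensemble Exploration in Matérn Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles with randomized prior functions are a standard way to explore with nonlinear models. Each member adds a random function, drawn once and never refreshed, to a trainable regressor. A few members work in practice, yet in linear bandits the ensemble provably has to grow with the dimension. We study the ensemble size needed in Matérn kernel bandits, where the effective dimension grows polynomially with the horizon $T$. For every smoothness $\nu\in(0,2)$ and every input dimension $d$, we show that two members suffice. They carry one Gaussian process sample path with opposite signs. Following the more optimistic member gives regret $\widetilde{\mathcal O}(T^{(\nu+d)/(2\nu+d)})$, which is minimax optimal up to logarithmic factors. Following a uniformly random member gives regret $\widetilde{\mathcal O}(T^{(\nu+2d)/(2\nu+2d)})$.

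## 1 Introduction

Thompson sampling needs a new posterior sample in every round, which for a nonlinear model usually means retraining. Ensemble methods avoid this cost. They maintain $m$ randomly perturbed models, update them incrementally, and act greedily with respect to one of them (Osband et al., 2016; Lu and Van Roy, 2017). In a widely used version, each member is the sum of a trainable function and a frozen random *prior function* (Osband et al., 2018). Memory and computation grow with $m$, so the basic question is how small $m$ can be.

The perturbations are never redrawn. The data therefore depend on the same randomness that is supposed to measure the remaining uncertainty, and all members may come to agree on a wrong answer.

For linear bandits in dimension $N$, an ensemble of order $N\log T$ is sufficient, and order $N$ is necessary (Janz et al., 2024, 2026). Kernel models are the natural next case. For a Matérn kernel, the role of $N$ is usually played by the information gain $\gamma_T=\widetilde{\mathcal O}(T^{d/(2\nu+d)})$. This suggests that the ensemble must grow polynomially with $T$, whereas practitioners use about ten members. To our knowledge, no regret guarantee was available for a fixed ensemble in a Matérn kernel bandit on a continuous domain.

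### 1.1 Main Results

We show that the ensemble need not grow at all when $0<\nu<2$. This range includes the exponential kernel ($\nu=1/2$) and the Matérn-$3/2$ kernel. Our ensemble consists of two kernel ridge regressors with prior functions $+\alpha g$ and $-\alpha g$. Here $g$ is a single draw from the Gaussian process (GP) prior and $\alpha$ is polylogarithmic in $T$.

When the learner follows the member with the larger maximum, its regret is $\widetilde{\mathcal O}(T^{(\nu+d)/(2\nu+d)})$. This matches the lower bound of Scarlett et al. (2017). The guarantee holds on a Hölder ball that contains the ball of the reproducing kernel Hilbert space (RKHS), and it improves automatically when few points are nearly optimal. The algorithm computes no posterior variance and uses no elimination or partition of the domain.

When the learner picks its member by a coin flip, as in classical ensemble sampling, the regret is $\widetilde{\mathcal O}(T^{(\nu+2d)/(2\nu+2d)})$. This is the rate proved for GP-UCB by Whitehouse et al. (2023).

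### 1.2 Technical Challenges and Contributions

**(i) Certifying exploration with one sample path.** Existing proofs show that a constant fraction of the members is optimistic, by concentration across members. This is impossible with two members. We use concentration across space instead. A GP sample path oscillates in every ball at every scale, and ridge regression can reproduce an oscillation only by querying near it. Agreement of the two members therefore certifies that the design is locally dense, however the design was chosen.

**(ii) Localizing regression on an adaptive design.** General confidence bounds for adaptive designs lose a factor $\sqrt{\gamma_T}$, and some such loss is unavoidable (Lattimore, 2023). We prove that on a locally dense design the error at a point is governed by the number of nearby queries. The proof covers fractional Sobolev orders, for which the precision operator is nonlocal.

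**(iii) Showing that the design regulates itself.** The certificate in (i) needs small estimation errors, while the error bound in (ii) needs both lower and upper bounds on the local number of queries. We establish all of these together by induction over accuracy levels.

### 1.3 Related Work

Ensemble sampling was formalized by Lu and Van Roy (2017). Qin et al. (2022) bound its Bayesian regret with an ensemble that grows with the number of arms and the horizon. Janz et al. (2024) treat infinitely many arms in linear bandits. We take from them both the sign symmetrization and the rule that maximizes over the ensemble. The linear theory was sharpened by Lee and Oh (2024), Janz et al. (2026), and Hwang and Oh (2026). For nonlinear models, Sun et al. (2025) study ensembles with finitely many arms, and Oliveira (2026) studies approximate Thompson sampling on finite domains.

Optimal regret in kernel bandits is attained by algorithms based on sample splitting, domain shrinking, or batched elimination (Valko et al., 2013; Salgia et al., 2021; Li and Scarlett, 2022). The standard guarantees for GP-UCB and GP Thompson sampling are polynomially weaker (Chowdhury and Gopalan, 2017; Whitehouse et al., 2023).

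The disagreement between our members is the error made in fitting a fixed random function. This is the uncertainty signal of random network distillation (Burda et al., 2019; Ciosek et al., 2020), here with a single output. Querying the largest residual is also known as $f$-greedy kernel interpolation (Wenzel et al., 2023).

## 2 Problem Formulation

The arms form the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with sup-norm distance $|x-y|$ and closed balls $B(x,r)$. Corollary 4.3 transfers the main result to the cube. Fix $\nu\in(0,2)$ and put $s=\nu+d/2$.

**The Matérn kernel and its RKHS.** Let $q(n)=c_0(\kappa^2+\|n\|_2^2)^{s/2}$ with $\kappa>0$. The periodic Matérn kernel (Borovitskiy et al., 2020) and the norm of its RKHS $\mathcal H$ are
$$
K(x,y)=\sum_{n\in\mathbb Z^d}q(n)^{-2}e^{2\pi i n\cdot(x-y)},\qquad \|v\|_{\mathcal H}^2=\sum_n q(n)^2|\hat v(n)|^2 .
$$
The constant $c_0$ is chosen so that $K(x,x)=1$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal H$. Let $Q$ be the Fourier multiplier $q$ and let $L=Q^2$. Then $\langle v,\psi\rangle=\int vL\psi$ for smooth $\psi$.

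**The Hölder ball.** Fix a smooth even function $\rho:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and is supported in $[-2,2]^d$. Let $P_0$ be the multiplier $\rho(n)$, and for $k\ge1$ let $P_k$ be the multiplier $\rho(2^{-k}n)-\rho(2^{1-k}n)$. For continuous $v$, the Hölder–Zygmund norm is
$$
\|v\|_{\mathcal C^\nu}=\sup_{k\ge0}2^{k\nu}\|P_kv\|_\infty .
$$
It is equivalent to the usual Hölder norm when $\nu\ne1$, and it is at most a constant times $\|v\|_{\mathcal H}$.

**Interaction protocol.** An unknown function $f$ is fixed in advance. In round $t\le T$ the learner queries $x_t$ and observes $y_t=f(x_t)+\eta_t$.

**Assumption 2.1.** The noise $\eta_t$ is $1$-sub-Gaussian conditionally on everything generated up to the choice of $x_t$.

**Objective and regret.** Let $x^\star$ maximize $f$, and put $f^\star=f(x^\star)$ and $\Delta=f^\star-f$. The regret is $\mathfrak R(T)=\sum_{t\le T}\Delta(x_t)$.

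Throughout, $C$ and $c$ are positive constants depending only on $d,\nu,\kappa$, and $X\asymp Y$ means $cY\le X\le CY$.

## 3 Algorithm Description

We call the algorithm **A**ntithetic **P**rior **E**nsemble (APE). For $\varsigma\in\{+1,-1\}$, member $\varsigma$ in round $t$ is
$$
f_t^\varsigma=\varsigma\alpha g+\operatorname*{argmin}_{u\in\mathcal H}\Big\{\sum_{i<t}\big(y_i+\varsigma\alpha\sqrt\lambda\,\zeta_i-\varsigma\alpha g(x_i)-u(x_i)\big)^2+\lambda\|u\|_{\mathcal H}^2\Big\}. \tag{1}
$$

> **Algorithm 1: APE**
>
> **Input:** horizon $T$, error probability $\delta\in(0,1)$, regularizer $\lambda\ge1$.
>
> Draw $g\sim\mathrm{GP}(0,K)$ once. For $t=1,\dots,T$:
> 1. Compute $f_t^+$ and $f_t^-$ from (1).
> 2. Choose a member $\varsigma_t$. The *optimistic rule* takes the member with the larger maximum. The *uniform rule* flips a fair coin.
> 3. Query $x_t\in\operatorname{argmax}_x f_t^{\varsigma_t}(x)$ and observe $y_t$.
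> 4. Draw and store $\zeta_t\sim\mathcal N(0,1)$.

We assume exact maximization with measurable tie-breaking. The proofs use only that $\zeta_t$ is conditionally $1$-sub-Gaussian, so they also cover $\zeta_t\equiv0$.

**The mean and the disagreement.** Define
$$
\phi_i=\lambda^{-1/2}K(x_i,\cdot),\qquad \Lambda_t=I+\sum_{i<t}\phi_i\otimes\phi_i,\qquad \mu_t=\lambda^{-1}\sum_{i<t}\delta_{x_i}.
$$
By linearity, $f_t^\pm=\hat f_t\pm\alpha\xi_t$, where
$$
\hat f_t=\Lambda_t^{-1}\sum_{i<t}\lambda^{-1/2}y_i\phi_i,\qquad \xi_t=g+\Lambda_t^{-1}\sum_{i<t}\big(\zeta_i-\lambda^{-1/2}g(x_i)\big)\phi_i. \tag{2}
$$
We write $e_t=f-\hat f_t$ and $M_t=\max_x\{\hat f_t(x)+\alpha|\xi_t(x)|\}$. The optimistic rule queries a point that attains $M_t$.

**Tuning the prior scale.** For a sufficiently large constant $C_0=C_0(d,\nu,\kappa)$, set
$$
\iota=C_0+\log(T/\delta),\qquad \ell=\iota^{4/\nu},\qquad D=\ell^{\,8+4d/\nu},\qquad \alpha=D^{d+2}. \tag{3}
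$$
Only $\alpha$ enters the algorithm. The powers of the logarithm are large, and we have not optimized them.

## 4 Performance Guarantees and Technical Challenges

**Theorem 4.1 (optimistic rule).** Let $\|f\|_{\mathcal C^\nu}\le1$ and let Assumption 2.1 hold. Run APE with the optimistic rule and $\lambda=1$. With probability at least $1-\delta$,
$$
\mathfrak R(T)\le \iota^{C}\,T^{\frac{\nu+d}{2\nu+d}}.
$$
More generally, let $N_0\ge1$ and $\beta\in[0,d/\nu]$. Suppose that for every $\epsilon\in(0,1]$ the set $\{\Delta\le\epsilon\}$ is covered by $N_0\epsilon^{-\beta}$ balls of radius $\epsilon^{1/\nu}$. Then, on the same event,
$$
\mathfrak R(T)\le\iota^CN_0\,T^{\frac{\beta+1}{\beta+2}}.
$$

The exponent $\beta$ is a zooming dimension in the sense of Kleinberg et al. (2008). The algorithm does not need to know it.

**Theorem 4.2 (uniform rule).** Let $\|f\|_{\mathcal H}\le1$ and let Assumption 2.1 hold. Run APE with the uniform rule and $\lambda=T^{d/(2\nu+2d)}$. With probability at least $1-\delta$,
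$$
\mathfrak R(T)\le\iota^C\,T^{\frac{\nu+2d}{2\nu+2d}}.
$$

**Corollary 4.3 (the cube).** Let $f$ lie in the unit ball of the Euclidean Matérn-$\nu$ RKHS on $[0,1]^d$. Let $\Phi(x)=(\sin^2\pi x_1,\dots,\sin^2\pi x_d)$. Run the algorithm of Theorem 4.1 on $\mathbb T$, query $\Phi(x_t)$, and divide the observations by a suitable constant. With probability at least $1-\delta$, the regret is at most $\iota^CT^{(\nu+d)/(2\nu+d)}$.

Under Gaussian noise, every algorithm has worst-case expected regret $\Omega(T^{(\nu+d)/(2\nu+d)})$ on this class (Scarlett et al., 2017). Thus the worst-case exponent in Theorem 4.1 and Corollary 4.3 is optimal. The three statements are proved in Appendices A, B and C.

**Why information gain cannot explain the result.** Consider the linear kernel on the sphere of radius $\epsilon=N^{-\nu/d}$ in $\mathbb R^N$, with $N=4m$. Its information gain is at most $\min\{N\log(1+T),T\epsilon^2\}$. This is $\widetilde{\mathcal O}(T^{d/(2\nu+d)})$ uniformly in $N$, as for the Matérn kernel.

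As in the lower bound of Janz et al. (2026), an ensemble with $m$ isotropic Gaussian prior vectors never queries outside their span, provided ties are broken inside it. The projection of a fixed unit parameter onto that span has expected squared norm $1/4$. The expected regret is therefore at least $T\epsilon/2$. An argument based only on information gain would thus need $m=\widetilde\Omega(T^{d/(2\nu+d)})$ to reach the rate of Theorem 4.1.

**Our technical contributions.** The sample path $g$ is used in two ways. First, it is too rough to belong to $\mathcal H$. For every smooth $\psi$, (2) gives
$$
\int \xi_t\,L\psi+\int\xi_t\psi\,d\mu_t=\int g\,L\psi+\lambda^{-1/2}\sum_{i<t}\zeta_i\psi(x_i). \tag{4}
$$
The term $\int gL\psi$ is a centered Gaussian with variance $\|\psi\|_{\mathcal H}^2$, and it does not depend on the design. If $\psi$ is a bump whose support contains few queries, (4) forces $\xi_t$ to be large.

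Second, $g$ is the sum of an element of $\mathcal H$ and a uniformly small remainder, which limits the cost of learning it. This splitting underlies van der Vaart and van Zanten (2008), and Pavlovic et al. (2026) apply it to exploration noise. We need a version whose accuracy varies over the domain.

**The role of $\nu<2$.** The resolution needed near $x$ is about $\Delta(x)^{1/\nu}$. For $\nu<2$ this quantity varies slowly, by an inequality for nonnegative functions in the spirit of Glaeser (1963). For $\nu>2$, slow variation fails at a quadratic maximum.

## 5 Conclusion

For Matérn smoothness below two, one random prior function and its negative are enough for minimax-optimal exploration. The required ensemble size is therefore not determined by the effective dimension.

For smoother rewards, Theorem 4.1 still applies with any $\nu<2$, but it no longer gives the optimal exponent. Whether a bounded ensemble can be optimal there remains open, as does the optimality of the uniform rule.

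## References

- V. Borovitskiy, A. Terenin, P. Mostowsky, M. Deisenroth. Matérn Gaussian processes on Riemannian manifolds. NeurIPS, 2020.
- Y. Burda, H. Edwards, A. Storkey, O. Klimov. Exploration by random network distillation. ICLR, 2019.
- S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.
- K. Ciosek, V. Fortuin, R. Tomioka, K. Hofmann, R. Turner. Conservative uncertainty estimation by fitting prior networks. ICLR, 2020.
- G. Glaeser. Racine carrée d'une fonction différentiable. Ann. Inst. Fourier, 1963.
- T. Hwang, M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
- D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- D. Janz, A. Litvak, C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. NeurIPS, 2024.
- R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
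- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- H. Lee, M. Oh. Improved regret of linear ensemble sampling. NeurIPS, 2024.
- Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
- X. Lu, B. Van Roy. Ensemble sampling. NeurIPS, 2017.
- A. Målqvist, D. Peterseim. Localization of elliptic multiscale problems. Math. Comp., 2014.
- F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. Math. Comp., 2005.
- R. Oliveira. Kernel-based guarantees for nonlinear parametric models in Bayesian optimization. arXiv:2605.13160, 2026.
- I. Osband, J. Aslanides, A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
- I. Osband, C. Blundell, A. Pritzel, B. Van Roy. Deep exploration via bootstrapped DQN. NeurIPS, 2016.
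- N. Pavlovic, S. Vakili, Q. Zhao. Learning kernel-based MDPs from episodic preferential feedback. arXiv:2605.23650, 2026.
- C. Qin, Z. Wen, X. Lu, B. Van Roy. An analysis of ensemble sampling. NeurIPS, 2022.
- S. Salgia, S. Vakili, Q. Zhao. A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. NeurIPS, 2021.
- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- M. Stein. The screening effect in kriging. Ann. Statist., 2002.
- J. Sun, W. Wang, P. Xu. Provable anytime ensemble sampling algorithms in nonlinear contextual bandits. Preprint, 2025.
- S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.
- M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
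- A. van der Vaart, H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. Ann. Statist., 2008.
- T. Wenzel, G. Santin, B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms. Constr. Approx., 2023.
- J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.
- F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. Theoret. Comput. Sci., 2013.

## Appendix A

The proof of Theorem 4.1 has three parts. Section A.1 develops deterministic estimates, the main one being the localization in Lemma A.3. Section A.2 fixes the high-probability event and proves the exploration certificate, Lemma A.8. Section A.3 combines them.

The constants $C,c$ do not depend on $C_0$. Inequalities said to hold "for large $\iota$" are ensured by the choice of $C_0$. From (3),
$$
\iota\ell^{-\nu/2}=1/\iota,\qquad \iota/\sqrt\ell\to0\ \text{ as }\iota\to\infty,\qquad \log(\alpha T)\le C\iota.
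$$

### A.1 Auxiliary lemmas on the Matérn space

For $r>0$, let $\|v\|_{[r]}^2=\|v\|_{\mathcal H}^2+r^{-2s}\|v\|_2^2$. We record four standard Fourier estimates.

**(F1)** We have $\|v\|_{\mathcal C^\nu}\le C\|v\|_{\mathcal H}$ and $\|v\|_\infty\le Cr^\nu\|v\|_{[r]}$. Both follow from Cauchy–Schwarz on the Fourier series. The second uses $\sum_n(q(n)^2+r^{-2s})^{-1}\le Cr^{2\nu}$.

**(F2)** On $|z|\le a$, the function $z\mapsto v(x+z)$ is within $C\|v\|_{\mathcal C^\nu}a^\nu$ of an affine function that depends linearly on $v$. To see this, take the first-order Taylor polynomial of $\sum_{2^ka\le1}P_kv$ at $x$. By Bernstein's inequality, the error is at most
$$
C\|v\|_{\mathcal C^\nu}\sum_k2^{-k\nu}\min\{1,(2^ka)^2\}\le C\|v\|_{\mathcal C^\nu}a^\nu .
$$
Consequently $|v(x+z)+v(x-z)-2v(x)|\le C\|v\|_{\mathcal C^\nu}|z|^\nu$. If $v\le M$ everywhere, we may drop the nonnegative term $M-v(x-z)$ to obtain
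$$
M-v(y)\le2\,(M-v(x))+C\|v\|_{\mathcal C^\nu}|x-y|^\nu. \tag{5}
$$

**(F3)** By integration by parts and Poisson summation, $LP_k$ is convolution with a kernel bounded by $C_N2^{k(2s+d)}(1+2^k|z|)^{-N}$, for every $N>d$. For $N>2s+d$, these bounds sum over $k$ to at most $C|z|^{-d-2s}$. Hence
$$
|L\psi(y)|\le C\int\frac{|\psi(z)|\,dz}{|y-z|^{d+2s}},\qquad |\langle u,v\rangle|\le C\iint\frac{|u(y)v(z)|}{|y-z|^{d+2s}}\,dy\,dz .
$$
The first bound holds for smooth $\psi$ and $y\notin\operatorname{supp}\psi$. The second holds for $u,v\in\mathcal H$ with disjoint supports.

**(F4)** Let $a\le1$ and $N=\lceil2s\rceil+1$. If $\|\partial^\gamma\psi\|_\infty\le Ga^{-|\gamma|}$ for all $|\gamma|\le N$, then $\|L\psi\|_\infty\le CGa^{-2s}$. This follows by summing $\|LP_k\psi\|_\infty\le CG2^{2sk}\min\{1,(2^ka)^{-N}\}$ over $k$.

Define $\rho_{x,R}(y)=\rho((y-x)/R)$ on $\mathbb T$ if $R<1/4$, and $\rho_{x,R}\equiv1$ otherwise. In both cases it equals one on $B(x,R)$ and is supported in $B(x,2R)$.

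Call a real function $\chi$ a *cutoff at scale $R$* if $\sum_p|\hat\chi(p)|(1+R|p|)^s\le C$. The functions $1$ and $\rho_{x,R'}$ with $R'\ge cR$ are such cutoffs. So are sums, differences and products of boundedly many of them.

**Lemma A.1 (cutoffs).** If $\chi$ is a cutoff at scale $R\ge r$, then every $v\in\mathcal H$ satisfies
$$
\|\chi v\|_{[r]}\le C\|v\|_{[r]},\qquad \|\chi v\|_{\mathcal H}^2\le\langle v,\chi^2v\rangle+C\sqrt{r/R}\,\|v\|_{[r]}^2 .
$$

*Proof.* Put $b_n=(\kappa^2+\|n\|_2^2)^{1/2}+1/r$, so that $|p|\le(r/R)(R|p|)b_n$. Since $s>1/2$,
$$
|q(n+p)-q(n)|\le C|p|^{1/2}(b_n+|p|)^{s-1/2}\le C\sqrt{r/R}\,(1+R|p|)^sb_n^s .
$$
Expanding $\chi$ in its Fourier series and using Minkowski's inequality gives
$$
\|Q(\chi v)-\chi Qv\|_2\le C\sqrt{r/R}\,\|v\|_{[r]}.
$$
This proves the first claim. The same bound holds for $\chi^2$. Therefore both $\|\chi v\|_{\mathcal H}^2$ and $\langle v,\chi^2v\rangle$ are within $C\sqrt{r/R}\|v\|_{[r]}^2$ of $\|\chi Qv\|_2^2$. ∎

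A *scale function* is a continuous $h:\mathbb T\to(0,\infty)$ such that $h^\nu\ge1/(\alpha T)$ and
$$
h(y)^\nu\le2h(x)^\nu+\tfrac12\big(|x-y|/(8D)\big)^\nu\quad\text{for all }x,y. \tag{6}
$$
Applying (6) in both directions shows that
$$
\tfrac14h(x)^\nu\le h(y)^\nu\le4h(x)^\nu\quad\text{whenever }|x-y|\le8Dh(x). \tag{7}
$$

Put $r(x)=\ell h(x)$. A finite measure $\mu$ *resolves* $h$ if
$$
\mu(B(x,r(x)))\ge r(x)^{-2\nu}\quad\text{for every }x\text{ with }r(x)<1/4 .
$$
Its energy form is $\mathcal E(u,v)=\langle u,v\rangle+\int uv\,d\mu$, and $\mathcal E(v)=\mathcal E(v,v)$. The next lemma is a sampling inequality of the type studied by Narcowich et al. (2005).

**Lemma A.2 (sampling).** If $\mu$ resolves $h$ and $v\in\mathcal H$ is supported in $U=B(x,8Dh(x))$, then $\|v\|_{[r(x)]}^2\le C\mathcal E(v)$.

*Proof.* If $r(y)\ge1/4$ for some $y\in U$, then $r(x)\ge c$ and the claim is immediate. Otherwise put $a=4^{1/\nu}r(x)$. By (7), $\mu(B(y,a))\ge a^{-2\nu}$ for all $y\in U$. Thus
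$$
v(y)^2\le2a^{2\nu}\int_{B(y,a)}v^2d\mu+2\,\mathrm{osc}(y)^2,\qquad \mathrm{osc}(y)=\sup_{|z|\le a}|v(y+z)-v(y)|. \tag{8}
$$
Apply the embedding $H^s(\mathbb R^d)\subset L^\infty$ to the function $z\mapsto\rho(z)(v(y+az)-v(y))$. Parseval's identity in $y$ then gives
$$
\int_{\mathbb T}\mathrm{osc}^2\le C\sum_n|\hat v(n)|^2\,\Theta(an),\qquad \Theta(\omega)=\big\|\rho(z)(e^{2\pi i\omega\cdot z}-1)\big\|_{H^s}^2 .
$$
We have $\Theta(\omega)\to0$ as $\omega\to0$, and $\Theta(\omega)\le C(1+|\omega|)^{2s}$. Hence $\int\mathrm{osc}^2\le\frac14\|v\|_2^2+Ca^{2s}\|v\|_{\mathcal H}^2$. Integrating (8) over $U$ and using $2\nu+d=2s$ yields $\|v\|_2^2\le Ca^{2s}\mathcal E(v)$. ∎

We now prove a form of the screening effect (Stein, 2002). The cutoff method is familiar from numerical homogenization (Målqvist and Peterseim, 2014). No upper bound on $\mu$ is assumed.

**Lemma A.3 (localization).** There is a constant $\theta\in(0,1)$ such that the following holds for large $\iota$, with $R(x)=r(x)/\theta$. Let $\mu$ resolve $h$ and let $v\in\mathcal H$. Suppose that $|\mathcal E(v,\psi)|\le A\,\mathcal E(\psi)^{1/2}$ for every $\psi\in\mathcal H$ supported in a ball of the form $B(x,2R(x))$. Then:

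(a) $|v(x)|\le CA\,r(x)^\nu$ for all $x$.

(b) If also $\mathcal E(v,\psi)=0$ for all $\psi$ supported in $B(x_0,\varrho)$, where $\varrho\le Dh(x_0)$, then
$$
|v(x_0)|\le CA\,r(x_0)^\nu\,\big(R(x_0)/\varrho\big)^{d+\nu/2}.
$$

In particular, by Cauchy–Schwarz, every $\psi\in\mathcal H$ satisfies
$$
|\psi(x)|\le Cr(x)^\nu\mathcal E(\psi)^{1/2}. \tag{9}
$$

*Proof.* Constants are independent of $\theta$ until it is chosen. For large $\iota$ we have $R\le Dh$. Put $b=d+\nu/2$ and $S(x)=\mathcal E(\rho_{x,R(x)}v)^{1/2}$. By (F1) and Lemma A.2,
$$
|v(x)|\le Cr(x)^\nu S(x).
$$
Let $w$ be a weight, bounded away from zero, that satisfies
$$
w(y)\le Cw(x)\big(1+|x-y|/R(x)\big)^b\quad\text{for all }x,y. \tag{10}
$$
Set $S_*=\sup_xS(x)/w(x)$. This is finite because $h$ is bounded below.

Fix $x$, and abbreviate $r=r(x)$, $R=R(x)$, $\chi=\rho_{x,R}$ and $v'=\rho_{x,4R}v$. Since $\chi v=\chi v'$, Lemma A.1 gives
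$$
S(x)^2\le\mathcal E(v,\chi^2v)-\langle v-v',\chi^2v\rangle+C\sqrt\theta\,\|v'\|_{[r]}^2 . \tag{11}
$$

*First term.* Let $A(x)\le A$ be the best constant in the hypothesis for the ball $B(x,2R)$. Lemmas A.1 and A.2 give $\mathcal E(\chi^2v)\le CS(x)^2$. So this term is at most $CA(x)S(x)$.

*Second term.* By (6) and (10),
$$
|v(y)|\le Cr^\nu S_*w(x)\,(1+|x-y|/R)^{\nu+b}.
$$
The function $v-v'$ vanishes on $B(x,4R)$, while $\chi^2v$ is supported in $B(x,2R)$. Since $\nu+b<2s$, (F3) bounds this term by
$$
C\big(r^\nu S_*w(x)\big)^2R^{d-2s}=C\theta^{2\nu}S_*^2w(x)^2 .
$$

*Third term.* By (7), the ball $B(x,8R)$ is covered by $C$ balls $B(z_i,R(z_i))$ with centers in it. Write $\chi_i=\rho_{z_i,R(z_i)}$. Then
$$
v'=\sum_i\Big(\rho_{x,4R}\prod_{i'<i}(1-\chi_{i'})\Big)\chi_iv .
$$
Lemmas A.1 and A.2 give $\|v'\|_{[r]}\le C\sum_iS(z_i)\le CS_*w(x)$.

Divide (11) by $w(x)^2$ and take the supremum over $x$:
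$$
S_*^2\le CS_*\sup_x\frac{A(x)}{w(x)}+C\big(\theta^{2\nu}+\sqrt\theta\big)S_*^2 .
$$
For a small enough constant $\theta$, this gives $S_*\le C\sup_xA(x)/w(x)$. Taking $w\equiv1$ proves (a).

For (b), take $w(y)=(R(x_0)+\min\{|y-x_0|,\varrho\})^b$. If $|x-x_0|\ge\varrho$, then $w(x)$ is maximal. Otherwise $R(x)\asymp R(x_0)$. In both cases (10) holds. Moreover, $A(x)\ne0$ requires $|x-x_0|+2R(x)>\varrho$, which in both cases implies $w(x)\ge c\varrho^b$. Hence $S(x_0)\le CA(R(x_0)/\varrho)^b$. ∎

From now on $\theta$ is fixed and absorbed into the constants.

**Lemma A.4 (splitting at a variable scale).** Let $h$ be a scale function. Let $p$ be continuous, with $\|P_kp\|_\infty\le C2^{-k\nu}\sqrt{k+\iota}$ for all $k$. Then $p=p_0+p_1$, where $p_0$ is smooth and, pointwise,
$$
|p_1|\le C\sqrt\iota\,(h/\ell)^\nu,\qquad |Lp_0|\le C\sqrt\iota\,(h/\ell)^{-\nu-d}.
$$

*Proof.* Put $a=h/\ell$ and $\Omega_k=\{a\le2^{-k}\}$. This set is empty for $k>C\iota$. By mollification, choose $\omega_k:\mathbb T\to[0,1]$ that equals one on $\Omega_k$, is supported within distance $2^{1-k}$ of $\Omega_k$, and satisfies $\|\partial^\gamma\omega_k\|_\infty\le C_\gamma2^{k|\gamma|}$. Let $p_0=\sum_k\omega_kP_kp$.

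Only indices with $2^{-k}<a(y)$ contribute to $p_1(y)=\sum_k(1-\omega_k(y))P_kp(y)$. This gives the first bound.

For the second bound, put $c_1=4^{-1-1/\nu}$. If $2^{-k}\ge c_1a(y)$, then Bernstein's inequality and (F4) give
$$
|L(\omega_kP_kp)(y)|\le C\sqrt\iota\,2^{k(2s-\nu)}.
$$
If $2^{-k}<c_1a(y)$, then by (7) the support of $\omega_k$ is at distance at least $a(y)/2$ from $y$. In that case (F3) gives the bound $C\sqrt\iota\,2^{-k\nu}a(y)^{-2s}$. Both geometric series sum to at most $C\sqrt\iota\,a(y)^{\nu-2s}$, and $2s-\nu=\nu+d$. ∎

### A.2 Auxiliary lemmas on the ensemble

This section allows any $\lambda\ge1$ and either rule. Let $\mathcal E_t(u,v)=\langle u,\Lambda_tv\rangle$ be the energy form of $\mu_t$, and define
$$
\sigma_t^2=\langle\phi_t,\Lambda_t^{-1}\phi_t\rangle\le1,\qquad \Gamma_t(U)=\sum_{i<t}\mathbf 1_U(x_i)\sigma_i^2 .
$$
The following identity is standard; see Zhdanov and Kalnishkan (2013).

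**Lemma A.5 (online ridge regression).** Let $F\in\mathcal H$ and $c_i\in\mathbb R$. Put $v_t=\Lambda_t^{-1}(F+\sum_{i<t}c_i\phi_i)$ and $u_t=\langle v_t,\phi_t\rangle$. Then
$$
\mathcal E_{t+1}(v_{t+1})-\mathcal E_t(v_t)=\frac{c_t^2\sigma_t^2+2c_tu_t-u_t^2}{1+\sigma_t^2}. \tag{12}
$$
If all $c_i=0$, then $\sum_{i\ge t_0}u_i^2\le2\sup_{\psi\ne0}\langle F,\psi\rangle^2/\mathcal E_{t_0}(\psi)$ for every $t_0$. If $F=0$, then $\sum_{i<t}u_i^2\le12\sum_{i<t}c_i^2$.

*Proof.* By the Sherman–Morrison formula, the left side of (12) equals
$$
2c_tu_t+c_t^2\sigma_t^2-\frac{(u_t+c_t\sigma_t^2)^2}{1+\sigma_t^2},
$$
which simplifies to the right side. Both consequences follow by summing. For the first, the supremum equals $\mathcal E_{t_0}(v_{t_0})$. For the second, use $2cu\le u^2/2+2c^2$. ∎

**Lemma A.6 (local information gain).** If $U\subset B(z,\varrho)$, $0<a\le\varrho$ and $t\le T+1$, then
$$
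\Gamma_t(U)\le C\iota(\varrho/a)^d+Ca^{2\nu}\mu_t(U).
$$

*Proof.* We use the projection argument of Vakili et al. (2021). Cover $U$ by $C(\varrho/a)^d$ balls of radius $a$. By (F1) and (F2), each $K(x,\cdot)$ with $x\in U$ lies within $Ca^\nu$ of a subspace $V\subset\mathcal H$ of dimension at most $C(\varrho/a)^d$. This subspace is spanned by the representers of the affine coefficients on the balls.

Discarding the queries outside $U$ only increases each $\sigma_i$. Hence $\Gamma_t(U)\le2\log\det(I+G)$, where $G$ is the Gram matrix of the remaining $\phi_i$. Write $G=G_1+G_2$ according to $V$ and $V^\perp$. Then
$$
\log\det(I+G)\le\log\det(I+G_1)+\operatorname{tr}G_2\le(\dim V)\log(1+T)+Ca^{2\nu}\mu_t(U).\qquad∎
$$

Next we fix the test functions for (4). Let $m_0=\lceil C_1\iota\rceil$ for a large constant $C_1$, and let $\mathbf e$ be the first coordinate vector. Consider every dyadic $a\ge(\alpha T)^{-1/\nu}$ with $(4m_0+3)a<1/4$, and every $z\in a\mathbb Z^d/\mathbb Z^d$. Let $V_{z,a}$ be the span of the bumps $\rho_{z+4ia\mathbf e,\,a}$ for $1\le i\le m_0$. Fix an $\mathcal H$-orthonormal basis of each $V_{z,a}$.

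**Lemma A.7 (the good event).** Let $\mathcal U$ be a deterministic family of at most $e^{C\iota}$ Borel sets. With probability at least $1-\delta/2$, the following hold for all $t\le T+1$.

**(G1)** $\|P_kg\|_\infty\le C2^{-k\nu}\sqrt{k+\iota}$ for all $k$.

**(G2)** For $U\in\mathcal U$ and $\varepsilon\in\{\eta,\zeta\}$, the function $N_t^{U,\varepsilon}=\Lambda_t^{-1}\sum_{i<t}\mathbf 1_U(x_i)\varepsilon_i\phi_i$ satisfies
$$
\mathcal E_t(N_t^{U,\varepsilon})+\sum_{i<t}\langle N_i^{U,\varepsilon},\phi_i\rangle^2\le C\iota\,(1+\Gamma_t(U)).
$$

**(G3)** Every $V_{z,a}$ has a basis element $\psi$ with
$$
\Big|\int gL\psi\Big|\ge1,\qquad \Big|\lambda^{-1/2}\sum_{i<t}\zeta_i\psi(x_i)\Big|\le\frac14+C\iota\int\psi^2d\mu_t .
$$

*Proof.* The function $P_kg$ is a Gaussian trigonometric polynomial of degree at most $2^{k+1}$, with pointwise variance at most $C2^{-2k\nu}$. By Bernstein's inequality, its sup norm is at most twice its largest absolute value on a grid of $C2^{kd}$ points. A union bound gives (G1).

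For predictable $c_i$ and fixed $b,y>0$, Ville's inequality shows that with probability at least $1-2e^{-y}$,
$$
\Big|\sum_{i<t}c_i\varepsilon_i\Big|\le\frac b2\sum_{i<t}c_i^2+\frac yb\quad\text{for all }t. \tag{13}
$$
We take $y=C\iota$, large enough for all union bounds. We may also assume that $\varepsilon_i^2\le C\iota$ for all $i\le T$.

For (G2), sum (12) with $F=0$ and responses $\mathbf 1_U(x_i)\varepsilon_i$. Bound the cross term by (13), with $b=1/4$ and coefficients $2\cdot\mathbf 1_U(x_i)u_i/(1+\sigma_i^2)$. It is at most $\frac12\sum_{i<t}u_i^2/(1+\sigma_i^2)+C\iota$, and rearranging gives (G2).

For (G3), the variables $\int gL\psi$ and $\int gL\psi'$ have covariance $\langle\psi,\psi'\rangle$. Over an orthonormal basis they are therefore independent standard Gaussians. All of them lie in $(-1,1)$ with probability at most $0.7^{m_0}$. There are at most $e^{C\iota}$ spaces, with $C$ independent of $C_1$, so a large $C_1$ gives the first inequality. The second is (13) with $b=4y$, applied to every basis element. ∎

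**Lemma A.8 (agreement certifies exploration).** On the good event, the following holds for every $t\le T+1$ and every scale function $h$, which may depend on the data. If $|\xi_t|\le4h^\nu$ everywhere, then $\mu_t$ resolves $h$.

*Proof.* Suppose that $r=r(x)<1/4$ and $\mu_t(B(x,r))<r^{-2\nu}$ for some $x$. Choose a dyadic $a\in[\sqrt\ell\,h(x),2\sqrt\ell\,h(x))$ and a point $z\in a\mathbb Z^d/\mathbb Z^d$ within distance $a$ of $x$. For large $\iota$ we have $(4m_0+3)a\le r$. Thus $V_{z,a}$ is defined, and its elements are supported in $B(x,r)$.

Let $\psi=\sum_ic_i\rho_{z_i,a}$ be the element given by (G3), where $z_i=z+4ia\mathbf e$. We have $\psi(z_i)=c_i$ and $\psi(z_i\pm2a\mathbf e)=0$. By (F1) and (F2), $|c_i|\le Ca^\nu$. Hence $\|\psi\|_\infty\le Ca^\nu$.

By (F3) and (F4),
$$
|L\rho_{z_i,a}(y)|\le Ca^{-2s}(1+|y-z_i|/a)^{-d-2s}.
$$
By (6) and (7), $h(y)^\nu\le Ch(x)^\nu(1+|y-z_i|/a)^\nu$. Therefore
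$$
\int|\xi_t\,L\psi|\le Cm_0\,(h(x)/a)^\nu\le C\iota\ell^{-\nu/2}.
$$
The assumed bound on $\mu_t(B(x,r))$ gives
$$
\int|\xi_t\psi|\,d\mu_t+\int\psi^2d\mu_t\le C(a/r)^{2\nu}\le C\ell^{-\nu}.
$$
Substituting into (4) and using (G3) yields $1\le\frac14+C/\iota$. This is false for large $\iota$. ∎

### A.3 Main Proof

Now let $\lambda=1$ and use the optimistic rule. Put $J=\lceil\log_2(16\ell^\nu T)\rceil\le C\iota$. For $0\le j\le J$, define the deterministic functions
$$
h_j(x)=\big(2^{-j}+\Delta(x)/\alpha\big)^{1/\nu}.
$$
By (3) and (5), they are scale functions for large $\iota$. They decrease with $j$, and they satisfy $h_j^\nu\le2$ and $h_j^\nu\le2h_{j+1}^\nu$.

Let $\mathcal G$ be an $(\alpha T)^{-1/\nu}$-net of $\mathbb T$ with at most $e^{C\iota}$ points. For $z\in\mathcal G$, put
$$
B_{j,z}=B(z,Dh_j(z)),\qquad B^+_{j,z}=B(z,2Dh_j(z)).
$$
Let $\mathcal U$ consist of all sets $B^+_{j,z}$ and $B^+_{j,z}\setmin B^+_{j,z'}$. We work on the good event for this family. Finally, set
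$$
Z=\ell^{6\nu+2d}D^{2d},\qquad A=\iota\ell^{-\nu}\sqrt Z=\iota\,\ell^{2\nu+d}D^d .
$$

**Lemma A.9 (local errors and local counts).** Fix $j\le J$ and write $h=h_j$. Let $t_0\le t\le T+1$. Suppose that $\mu_{t_0}$ resolves $h$ and that
$$
\mu_t(B_{j,z})\le2(J+1)Z\,h(z)^{-2\nu}\quad\text{for all }z\in\mathcal G. \tag{14}
$$
Then:

(a) $|e_t|\le\alpha h^\nu$ everywhere.

(b) For each $z\in\mathcal G$, at most $Zh(z)^{-2\nu}$ rounds $i\in[t_0,t)$ satisfy both $x_i\in B_{j,z}$ and
$$
|e_i(x_i)|+|\xi_i(x_i)|\ge h(x_i)^\nu . \tag{15}
$$

*Proof.* We drop the index $j$. By (7), each $B_z^+$ is covered by $C$ balls $B_{z'}$ with $h(z')\asymp h(z)$. Hence
$$
\mu_t(B_z^+)\le C\iota Z\,h(z)^{-2\nu}. \tag{16}
$$

We treat the two errors together. Let $(w_i,p,\varepsilon)$ be either $(e_i,f,-\eta)$ or $(\xi_i,g,\zeta)$. Split $p=p_0+p_1$ by Lemma A.4. For a Borel set $U$, define $w_i^U\in\mathcal H$ by
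$$
\mathcal E_i(w_i^U,\psi)=\int_U\psi\,Lp_0+\sum_{i'<i}\mathbf 1_U(x_{i'})\big(\varepsilon_{i'}-p_1(x_{i'})\big)\psi(x_{i'})\quad\text{for all }\psi\in\mathcal H. \tag{17}
$$
This definition is additive in $U$, and (2) gives $w_i=p_1+w_i^{\mathbb T}$.

**Step 1. Bounding the local sources.** Let $U\subset B_z^+$ with $U\in\mathcal U$, and let $t_0\le i\le t$. Lemma A.4 and (9) give
$$
\Big|\int_U\psi Lp_0\Big|\le C\sqrt\iota\,\Big(\frac{h(z)}\ell\Big)^{-\nu-d}(Dh(z))^d\,(\ell h(z))^\nu\,\mathcal E_{t_0}(\psi)^{1/2}\le CA\,\mathcal E_{t_0}(\psi)^{1/2}. \tag{18}
$$
By (16),
$$
\sum_{i'<t}\mathbf 1_U(x_{i'})\,p_1(x_{i'})^2\le C\iota^2\ell^{-2\nu}Z=CA^2 . \tag{19}
$$
Lemma A.6 with $a=h(z)/\ell$ gives
$$
\iota\,(1+\Gamma_t(U))\le C\iota^2(D\ell)^d+C\iota^2\ell^{-2\nu}Z\le CA^2 . \tag{20}
$$
We bound the three terms of (17) by (18), by (19) with Cauchy–Schwarz, and by (20) with (G2). Since $\mathcal E_{t_0}\le\mathcal E_i$, this gives
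$$
|\mathcal E_i(w_i^U,\psi)|\le CA\,\mathcal E_i(\psi)^{1/2}\quad\text{for all }\psi\in\mathcal H. \tag{21}
$$

The same three terms express $w_i^U$ as a sum of three ridge iterates. Apply the two consequences of Lemma A.5 to the first two, and (G2) to the third. By (18)–(20),
$$
\sum_{t_0\le i<t}w_i^U(x_i)^2\le CA^2 . \tag{22}
$$

**Step 2. Bounding the error everywhere.** For large $\iota$, every ball $B(x,2R(x))$ lies in some $B_{z'}^+$. If $\psi$ is supported in that ball, then replacing $U$ by $U\cap B_{z'}^+$ does not change the right side of (17).

By (21), both $w_i^{\mathbb T}$ and $w_i^{\mathbb T\setminus B_z^+}$ therefore satisfy the hypothesis of Lemma A.3 with constant $CA$. The measure $\mu_i\ge\mu_{t_0}$ resolves $h$. Part (a) of that lemma gives
$$
|e_t|\le C\sqrt\iota\,\ell^{-\nu}h^\nu+CA\ell^\nu h^\nu\le CD^{d+1}h^\nu\le\alpha h^\nu .
$$
This proves (a).

**Step 3. Counting large errors.** Let $x\in B_z$ and $\varrho=D\min\{h(x),h(z)\}$. Then $B(x,\varrho)\subset B_z^+$, so Lemma A.3(b) applies to $w_i^{\mathbb T\setminus B_z^+}$. Since $D^{\nu/2}=\ell^{4\nu+2d}$, it gives
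$$
\big|w_i^{\mathbb T\setminus B_z^+}(x)\big|\le CA\,(\ell h(z))^\nu(\ell/D)^{d+\nu/2}=C\iota\ell^{-\nu/2}h(z)^\nu=\frac C\iota\,h(z)^\nu .
$$
The same bound holds for $|p_1(x)|$.

By (7), every round counted in (b) therefore satisfies, for large $\iota$,
$$
\big|e_i^{B_z^+}(x_i)\big|+\big|\xi_i^{B_z^+}(x_i)\big|\ge h(z)^\nu/8 .
$$
By (22), there are at most $CA^2h(z)^{-2\nu}$ such rounds. Finally, $CA^2=C\iota^{-6}Z\le Z$. ∎

**Proof of Theorem 4.1.** Let $\tau_{-1}=1$. For $0\le j\le J$, let $\tau_j$ be the first round $t\le T$ with $M_t\le f^\star+\alpha2^{-j}$, and let $\tau_j=T+1$ if there is none. These times are nondecreasing. *Stage $j$* consists of the rounds in $[\tau_{j-1},\tau_j)$, and it may be empty.

Every round $t$ of stage $j$ satisfies
$$
\alpha h_j(x_t)^\nu=\alpha2^{-j}+\Delta(x_t)<M_t-f(x_t)\le|e_t(x_t)|+\alpha|\xi_t(x_t)|.
$$
Since $\alpha\ge1$, it satisfies (15) with $h=h_j$.

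**Step 1. Induction over the stages.** We prove the following for every $j\le J$ with $\tau_{j-1}\le T$:

- $(\mathrm R_j)$ The measure $\mu_{\tau_{j-1}}$ resolves $h_j$.
- $(\mathrm C_j)$ For every $z\in\mathcal G$, stage $j$ makes at most $Zh_j(z)^{-2\nu}$ queries in $B_{j,z}$.

Statement $(\mathrm R_0)$ is vacuous, because $\ell h_0\ge1$. Assume $(\mathrm R_j)$, and assume $(\mathrm C_{j'})$ for all $j'<j$. Since $h_{j'}\ge h_j$, the earlier stages place at most $jZh_j(z)^{-2\nu}$ queries in $B_{j,z}$.

Suppose that $(\mathrm C_j)$ fails. Let $t\le\tau_j$ be the first time at which the rounds in $[\tau_{j-1},t)$ violate it. For every $z$, these rounds place at most $Zh_j(z)^{-2\nu}+1\le2Zh_j(z)^{-2\nu}$ queries in $B_{j,z}$. Thus (14) holds at time $t$. Lemma A.9(b), with $t_0=\tau_{j-1}$, contradicts the violation. This proves $(\mathrm C_j)$.

Now suppose that $j<J$ and $t=\tau_j\le T$. Condition (14) holds at time $t$, so Lemma A.9(a) gives, for every $x$,
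$$
\alpha|\xi_t(x)|\le M_t-\hat f_t(x)\le\alpha2^{-j}+\Delta(x)+e_t(x)\le2\alpha h_j(x)^\nu\le4\alpha h_{j+1}(x)^\nu .
$$
Lemma A.8 now yields $(\mathrm R_{j+1})$.

**Step 2. Obtaining the regret bound.** We have $(\ell h_J(x^\star))^\nu\le1/(16T)$. Statement $(\mathrm R_J)$ would thus require more than $T$ queries near $x^\star$. Hence $\tau_{J-1}=T+1$, and the stages $0,\dots,J-1$ contain all rounds.

Fix a dyadic $\epsilon\le C$. Put $\mathcal X_\epsilon=\{\epsilon<\Delta\le2\epsilon\}$ and $a=(\epsilon/\alpha)^{1/\nu}$. Let $x\in\mathcal X_\epsilon$, and let $z\in\mathcal G$ be nearest to $x$. For every $j$ we have $h_j(z)\asymp h_j(x)\ge a$ and $B(x,a)\subset B_{j,z}$. By the statements $(\mathrm C_j)$, the ball $B(x,a)$ receives at most $CJZ\alpha^2\epsilon^{-2}$ queries in total.

The set $\mathcal X_\epsilon$ is covered by $CN_0\alpha^{d/\nu}\epsilon^{-\beta}$ such balls. Its contribution to the regret is therefore at most $\iota^CN_0\epsilon^{-1-\beta}$. Summing over dyadic $\epsilon\ge\epsilon_0$ gives
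$$
\mathfrak R(T)\le2T\epsilon_0+\iota^CN_0\,\epsilon_0^{-1-\beta}.
$$
Choosing $\epsilon_0=T^{-1/(\beta+2)}$ proves the second claim. The first claim follows, because $\beta=d/\nu$ and $N_0=C$ are admissible for every $f$. ∎

## Appendix B

**Proof of Theorem 4.2.** As in Whitehouse et al. (2023), we choose the regularizer to be of the order of the information gain. We work on the good event with $\mathcal U=\{\mathbb T\}$.

Put $a=T^{-1/(2\nu+2d)}$, so that $a^{-d}=a^{2\nu}T/\lambda=\lambda$. Lemma A.6 gives $\Gamma_{T+1}(\mathbb T)\le C\iota\lambda$. Since $e_t=\Lambda_t^{-1}f-\lambda^{-1/2}N_t^{\mathbb T,\eta}$, Lemma A.5 and (G2) give
$$
\mathcal E_t(e_t)\le C\iota^2,\qquad \sum_{t\le T}e_t(x_t)^2\le C\iota^2\lambda . \tag{23}
$$

Split $g=g_0+g_1$ with $g_0=\sum_{2^{-k}\ge a}P_kg$. By (G1), $\|g_0\|_{\mathcal H}^2\le C\iota a^{-d}$ and $\|g_1\|_\infty^2\le C\iota a^{2\nu}$. From (2),
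$$
\xi_t=g_1+\Lambda_t^{-1}g_0-\Lambda_t^{-1}\sum_{i<t}\lambda^{-1/2}g_1(x_i)\phi_i+N_t^{\mathbb T,\zeta}.
$$
Lemma A.5 and (G2) then give
$$
\lambda^{-1}\sum_{t\le T}\xi_t(x_t)^2\le C\big(\iota a^{-d}+\iota a^{2\nu}T/\lambda+\iota^2\lambda\big)\le C\iota^2\lambda . \tag{24}
$$

**Step 1. One member is always nearly optimistic.** Fix $t$ and define $h^\nu=(M_t-\hat f_t+1/T)/\alpha$. By (23) and (F1), $\|\hat f_t\|_{\mathcal C^\nu}\le C\iota$. By (5), $h$ is a scale function for large $\iota$.

The definition of $M_t$ gives $|\xi_t|\le h^\nu$, so $\mu_t$ resolves $h$ by Lemma A.8. By (9) and (23),
$$
f-\hat f_t\le C\iota\ell^\nu h^\nu\le\alpha h^\nu=M_t-\hat f_t+1/T .
$$
Hence $f^\star\le M_t+1/T$.

**Step 2. Paying for the other member.** Let $\varsigma_t^\circ$ be the member with the larger maximum, and let $x_t^\circ$ be the point it would query. Then
$$
M_t\le f_t^{\varsigma_t}(x_t^\circ)+2\alpha|\xi_t(x_t^\circ)|\le f_t^{\varsigma_t}(x_t)+2\alpha|\xi_t(x_t^\circ)|.
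$$
Put $X_t=\min\{1,|\xi_t(x_t^\circ)|\}$. Since $\Delta\le2\le2\alpha$, Step 1 gives
$$
\Delta(x_t)\le1/T+|e_t(x_t)|+\alpha|\xi_t(x_t)|+2\alpha X_t .
$$

The variable $X_t$ is determined before the coin flip, and $1-2\cdot\mathbf 1\{\varsigma_t=\varsigma_t^\circ\}$ is a fair sign. Apply (13) with $b=1$ and use $X_t^2\le X_t$. With probability at least $1-\delta/2$,
$$
\sum_tX_t\le4\sum_tX_t\mathbf 1\{\varsigma_t=\varsigma_t^\circ\}+C\iota\le4\sum_t|\xi_t(x_t)|+C\iota .
$$
By Cauchy–Schwarz, (23) and (24),
$$
\mathfrak R(T)\le C\alpha\iota\lambda\sqrt T\le\iota^C\,T^{\frac{\nu+2d}{2\nu+2d}}.\qquad∎
$$

## Appendix C

**Proof of Corollary 4.3.** A function in the unit ball of the Euclidean Matérn RKHS extends to $\mathbb R^d$ with $H^s$ norm at most $C$. The Euclidean versions of (F1) and (F2) show that the extension is bounded and has second differences at most $C|z|^\nu$. Since $\nu/2<\min\{\nu,1\}$, it is also $\nu/2$-Hölder with constant $C$.

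Let $F=f\circ\Phi$. For $|z|\le1$, we have $\Phi(x\pm z)=\Phi(x)\pm\Phi'(x)z+\mathcal O(|z|^2)$. The remainder changes the value of $f$ by at most $C|z|^\nu$. Therefore
$$
|F(x+z)+F(x-z)-2F(x)|\le C|z|^\nu .
$$
For $|z|>1$ the same inequality follows from boundedness.

For $k\ge1$, the Euclidean convolution kernel of $P_k$ is even, has integral zero, and is a Schwartz function dilated to scale $2^{-k}$. Integrating the second difference against it gives $\|P_kF\|_\infty\le C2^{-k\nu}$. Also $\|P_0F\|_\infty\le C$. Thus $\|F\|_{\mathcal C^\nu}\le C_2$ for a constant $C_2\ge1$.

Dividing the observations by $C_2$ preserves Assumption 2.1, so Theorem 4.1 applies to $F/C_2$. Since $\Phi$ maps $\mathbb T$ onto the cube, the regret for $F$ equals the regret for $f$. ∎
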